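# Dimension, Slack, and Confidence in Safe Quantum Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax regret of safe quantum stochastic linear bandits with classical actions and coherent feedback. Let $d$ be the dimension, $T$ the horizon, and $\delta$ the permitted probability of ever playing an infeasible action. Let $\kappa$ bound one plus the ratio of the baseline's reward gap to its safety slack, and put $L=\log((\log T)/\delta)$. Once $T$ exceeds a fixed power of $\kappa dL$, every safe policy incurs regret
$$\Omega\big(\kappa\,(d^{3/2}+\sqrt d\,L)\log T\big),$$
even with one constraint and a known reward. For any fixed number of constraints, we match this bound up to a polylogarithmic factor in $d$ alone. Thus the inverse slack multiplies both the dimension and the horizon factors, and the confidence level begins to affect the rate at $L\approx d$. The matching algorithm uses linear optimization and uniform sampling from convex sets, and solves no nonconvex problem. These results address three open questions of Zhang, Wu, and Lin.

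## 1 Introduction

A learner that must respect an unknown constraint has to keep a margin from it, and every unit of margin costs reward. Coherent access to a simulator lets this margin shrink at rate $1/t$ instead of $1/\sqrt t$. Every scale of accuracy then contributes about equally to the regret, so a cost of safety that recurs at each scale changes the leading term.

Zhang, Wu, and Lin [ZWL26] formalized this setting. The learner knows a compact convex set $\mathcal A\subseteq\mathbb R^d$ and thresholds $\alpha\in\mathbb R^m$. An action $a$ produces feedback in $[0,1]^{1+m}$ with mean
$$\mu(a)=(\langle\theta^\star,a\rangle,\ \Phi^\star a).$$
The actions, $\theta^\star$, and the rows $\phi_i^\star$ of $\Phi^\star$ have Euclidean norm at most one. In each of $T$ rounds, the learner picks a classical action $a_t$ and applies a unitary sampler of its feedback, or the inverse of that sampler.

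An action is feasible if $\Phi^\star a\le\alpha$. With $a^\star$ the best feasible action, write
$$\Delta(a)=\langle\theta^\star,a^\star-a\rangle,\qquad \mathrm{Reg}(T)=\sum_{t\le T}\Delta(a_t).$$
The learner is given a baseline $a_{\rm safe}$ with slack $\Gamma=\min_i(\alpha_i-\langle\phi_i^\star,a_{\rm safe}\rangle)>0$. Throughout, $\kappa\ge1+\Delta(a_{\rm safe})/\Gamma$.

The algorithm QRS-COLTS of [ZWL26] has regret $\widetilde O(\sqrt{m+1}\,\kappa d^2\log^{3/2}T)$. A variant that solves nonconvex programs improves $d^2$ to $d^{3/2}$. The lower bounds in that paper have orders $d^{3/2}\log T$ and $\Delta(a_{\rm safe})/\Gamma$, and come from different instances. Its authors ask whether these two costs must multiply, whether the horizon factor can be reduced to $\log T$, and whether $d^{3/2}$ can be reached efficiently. All three are parts of one question:

> *What does round-wise safety cost when dimension, slack, confidence, and horizon vary together?*

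### 1.1 Main results

Call a policy *$\delta$-safe* on a class of instances if, on each of them, all $T$ actions are feasible with probability at least $1-\delta$. We take $T\ge3$ and $0<\delta\le1/4$, and write
$$L=\log\frac{\log T}{\delta}.$$

**A joint lower bound.** Our main result charges all of these costs to a single instance.

**Theorem 1.1 (Informal version of Theorem A.1).** *Let $d,\kappa\ge2$ and $T\ge(\kappa dL)^{C_\star}$, where $C_\star$ is a universal constant. For every $\delta$-safe policy there is an instance, with one constraint and a known reward vector, on which*
$$\mathrm{Reg}(T)=\Omega\big(\kappa\,(d^{3/2}+\sqrt d\,L)\log T\big)$$
*with probability at least $0.99-\delta$.*

The policy may keep quantum memory for the entire run and use unlimited computation.

**A matching algorithm.** We call our algorithm BUD, for backtracking with uniform designs.

**Theorem 1.2 (Informal version of Theorem B.1).** *Fix $m$. Given $\kappa$, BUD plays only feasible actions on an event $\mathcal G$ of probability at least $1-\delta$, and*
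$$\mathbb E[\mathrm{Reg}(T)\mathbf 1_{\mathcal G}]=O\big(\kappa\,(d^{3/2}\log^5(2d)+\sqrt d\,L\log(2d))\log T\big).$$
*For general $m$, the bound is multiplied by at most $\sqrt{m+1}\,\mathrm{polylog}(mT)$.*

Unlike QRS-COLTS, BUD takes $\kappa$ as an input, and its regret is bounded in expectation on the good event. It does not need to know $\Gamma$.

**Consequences.** For fixed $m$ and in the range of Theorem 1.1, the minimax median regret of $\delta$-safe policies is
$$\kappa\,\sqrt d\,(d+L)\log T\tag{1}$$
up to a factor $O(\log^5(2d))$. The upper bound follows from Markov's inequality. The same holds for expected regret when $\delta\le1/T$, because $|\mathrm{Reg}(T)|\le T$. In particular:

1. *The slack multiplies the whole rate.* The factor $\kappa$ cannot be moved into an additive warm-up term.
2. *Confidence has a threshold.* Up to logarithms in $d$, violation probability $e^{-d}$ costs no more than violation probability $1/4$. Once $L>d$, each further unit of $L$ costs $\kappa\sqrt d\log T$.
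3. *The horizon factor cannot be $\log T$.* Fix $d,m,\kappa$. At $\delta=1/(2T)$, the value used in [ZWL26, Section 5], the minimax expected regret is $\Theta(\log^2T)$. Even at constant $\delta$, the rate (1) retains a factor $\log\log T$. This does not conflict with earlier upper bounds, whose $\widetilde O$ notation hides further logarithms.
4. *The exponent $3/2$ needs no nonconvex optimization.* On a polytope, BUD's classical work reduces to linear programming, least squares, and polynomial-time sampling (Remark B.7).

## 2 Related work

**Safe linear bandits.** Classical round-wise safety is studied in [AAT19, GS25]. We take the device of mixing an action with the baseline from [GS25, ZWL26]. After [ZWL26], Senge [Sen26] reported a quantum phased-elimination bound with one displayed power of $\log T$ inside $\widetilde O$. Theorem 1.1 shows that the hidden factors cannot all be removed.

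| Source | Bound for fixed $m$ | Comment |
|---|---|---|
| [ZWL26] | $\widetilde O(\kappa d^2\log^{3/2}T)$ | linear subproblems |
| [ZWL26] | $\widetilde O(\kappa d^{3/2}\log^{3/2}T)$ | nonconvex subproblems |
| [Sen26] | $\widetilde O(\kappa d^{3/2}\log T)$ | phased elimination |
| [LLL26b, ZWL26] | $\Omega(d^{3/2}\log T+\kappa)$ | separate instances |
| Theorems 1.1 and 1.2 | $\kappa\sqrt d(d+L)\log T$ | tight up to $\mathrm{polylog}\,d$ |

**Quantum bandit lower bounds.** Quantum linear bandits originate in [WZL+23]. Liu, Li, and Lui [LLL26b] prove the unconstrained $d^{3/2}\log T$ lower bound using Fisher information. We borrow their use of a quadratic gap and a weighted sum over time. Remez-type inequalities give high-confidence lower bounds for scalar problems in [MdW23, LLL26a]. Our argument applies such an inequality in directions chosen from the learner's history, and adds up the resulting risks across scales. The iterated logarithm has a classical antecedent in one-sided sequential testing [Far64]. Our potential is a version of the elliptical potential [APS11], weighted as in online Lewis weights [WY23].

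**Algorithmic ingredients.** BUD combines backtracking from noisy search [FRPU94], $\ell_1$ decoding [DMT07], multilevel debiasing of quantum estimators [SZ23], and E. Milman's mean-width theorem [Mil15]. Low-bias estimators were used for finite action sets in [LLL26a, LLL26b].

## 3 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|v\|_V=(v^\top Vv)^{1/2}$, and $h_Z(v)=\max_{z\in Z}\langle z,v\rangle$. The unit ball of $\mathbb R^n$ has volume $\omega_n\le\min\{6,(C/\sqrt n)^n\}$, and $\omega_0=1$. The symbols $c,C$ denote positive universal constants that may change between lines. The *spectrum* of a function is the support of its Fourier transform. $\mathsf{Safe}$ is the event that every queried action is feasible.

### 3.1 Quantum mean-estimation primitives

The routine $\mathrm{QME}(a,\sigma,\beta)$ estimates $\mu(a)$ to $\ell_\infty$ error $\sigma$, with failure probability $\beta\le1/3$, using at most $Q\sigma^{-1}\log(1/\beta)$ queries. For $1/T\le\sigma<1$ we may take either of the following (see [ZWL26, Section 3.2]):

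- $Q=O((m+1)\log(m+2))$, by applying [Mon15] to each coordinate;
- $Q=\sqrt{m+1}\,\mathrm{polylog}(mT)$, by [CHJ22, Theorem 3.3] and coordinatewise medians.

For $\sigma\ge1$, the routine returns zero without a query. For $\sigma<1/T$, it spends the remaining horizon at $a$. The query bound holds in both cases.

### 3.2 Uniform distributions on convex bodies

Let $K$ be a convex body of dimension $n-1$, and let $X$ be uniform on $K$. In coordinates on its affine hull, put
$$\bar x=\big(1,\ \mathrm{Cov}(X)^{-1/2}(x-\mathbb EX)\big)\in\mathbb R^n.$$
Then $\mathbb E\bar X\bar X^\top=I$, so $\mathbb E|\bar X|\le\sqrt n$. Every affine function on $K$ has the form $\langle v,\bar x\rangle$. We use three known facts.

- **(G1)** $\max_K|\bar x|\le n$ [KLS95, Theorem 4.1].
- **(G2)** For a universal $c_0\in(0,1)$ and every unit $v$, we have $\mathbb E|\langle v,\bar X\rangle|\ge c_0$ and $\mathbb Ee^{c_0|\langle v,\bar X\rangle|}\le2$. This is Borell's lemma; see [BGVV14].
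- **(G3)** For a standard Gaussian vector $G$, we have $\mathbb E\max_K|\langle G,\bar x\rangle|\le Cn\log^2(2n)$. This is [Mil15, Theorem 1.2] with $p$ equal to the dimension, where the centroid body is equivalent to $\mathrm{conv}(K\cup-K)$ for centered $K$.

## 4 Technical overview

### 4.1 The lower bound

**The rate in one calculation.** Suppose $N$ queries are spread evenly over directions in $\mathbb R^d$. Moving the constraint vector by $\epsilon$ changes the accumulated phase by about $N\epsilon/\sqrt d$. Such a move can make an action with slack $\epsilon$ infeasible. Ruling it out with error $e^{-L}$ requires a phase of order $L$, so $N\epsilon\gtrsim\sqrt d\,L$. In our instances, slack $\epsilon$ costs reward $\kappa\epsilon$, and a curved action set forces the learner through $\log T$ scales. This suggests the term $\kappa\sqrt d\,L\log T$.

**Arbitrary policies.** We show that every posterior has a nearly band-limited amplitude, with spectrum in the zonotope generated by the queried actions. The volume of this zonotope limits what has been learned, and gives the $d^{3/2}$ term. Its support function limits what has been ruled out, and gives the $\sqrt d\,L$ term.

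**Adding risks across scales.** We divide the run into epochs, each of which at least doubles a norm on parameter shifts. A shift that endangers the current action is then too small to endanger much older ones. The violations found in distant epochs are therefore disjoint events, and must share the budget $\delta$.

### 4.2 The algorithm

A design supported on $d$ extreme points pays $L$ to certify each of them, for a total of $dL$. BUD instead draws $O(d+L)$ uniform points from its candidate set and measures each with constant confidence. By (G2), every direction is seen by a constant fraction of these points. Robust regression then certifies typical points at confidence $1-e^{-L}$, at regret cost about $\kappa\sqrt d(d+L)$.

This certificate is too weak at the extreme points of the set, where the optimum may lie. A second, nearly unbiased estimate is accurate on the whole set by (G3), but only with constant probability. BUD uses the first estimate for safety and the second for shrinking the set. It repairs errors in the second by backtracking.

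## 5 Discussion and open questions

The rate (1) has the exact order in $\kappa$, $\delta$, and $T$, and leaves a polylogarithmic gap in $d$. Replacing (G3) by Bizeul's optimal mean-width bound [Biz26] lowers the exponent $5$ in Theorem 1.2 to $7/2$. We do not know whether the gap can be removed.

We have not determined the joint dependence on $m$ and $d$, or the rate for horizons below $(\kappa dL)^{C_\star}$. It would also be useful to attain (1) without knowing $\kappa$, and to find the optimal $(1-\delta)$-quantile of the regret.

# Appendix

**Roadmap.** Appendix A constructs the hard instances, describes their posteriors, and proves the two terms of the lower bound. Appendix B specifies and analyzes BUD. The appendices are independent, and each has its own local notation.

## A The lower bound

Between queries, a policy may apply arbitrary instruments to a quantum memory of any finite dimension. We refine its classical record so that each outcome has a single Kraus operator. Let $\mathcal F_t$ be this record up to and including the choice of $a_t$. For continuous outcomes, sums over records are integrals against the trace measures of the instruments, which do not depend on the instance.

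**Theorem A.1 (Joint lower bound).** *There are universal $c,C_\star>0$ with the following property. Let $d,\kappa\ge2$ and $T\ge(\kappa dL)^{C_\star}$. There is a family of instances with $m=1$ and $1+\Delta(a_{\rm safe})/\Gamma\le\kappa$, all sharing $\mathcal A,\alpha,a_{\rm safe},\theta^\star$, such that every policy that is $\delta$-safe on the family satisfies, on some member,*
$$\Pr\big[\mathsf{Safe}\text{ and }\mathrm{Reg}(T)\ge c\kappa(d^{3/2}+\sqrt d\,L)\log T\big]\ge0.99-\delta.$$

Appending identically zero constraints extends the theorem to every $m$. We choose $C_\star$ last. Hence any fixed polynomial in $\kappa,d,L,\log T$ that occurs below may be assumed smaller than any fixed positive power of $T$.

### A.1 The instances

Put $n=\max\{1,d-2\}$, $\gamma=1/(8\kappa)$, $\ell=T^{-3/4}\le\gamma/4$, and $\Lambda=T^{1/32}$. Let
$$\mathcal A=\big\{(2,z,y,x)/\sqrt8:\ z,y\in[0,1],\ x\in\mathbb R^{n-1},\ |x|^2\le y\big\}.$$
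When $d=2$, delete $y$ and $x$ and read them as zero. The baseline is $z=y=0$, $x=0$. The mean reward is $z/16$, and $\alpha=1/2$.

For $\xi=(\xi_0,\xi')\in\mathbb R\times\mathbb R^{n-1}$, define
$$s_\xi(a)=\gamma(1-2z)-\tfrac\ell2y+\ell(\xi_0+\langle\xi',x\rangle).$$
The instances are indexed by $|\xi|\le1$. Instance $\xi$ has constraint mean $p_\xi(a)=\frac12-s_\xi(a)\in[\frac38,\frac58]$, so $s_\xi(a)$ is the slack of $a$. All actions and $\theta^\star$ have norm at most one, and $|\phi^\star|^2\le8(\frac1{16}+4\gamma^2+\frac54\ell^2)\le1$. With $b(a)=2\ell(1,x)$,
$$s_{\xi+v}(a)=s_\xi(a)+\tfrac12\langle v,b(a)\rangle.\tag{2}$$

Both feedback coordinates are Bernoulli. To produce a bit of mean $p$, the oracle rotates a seed qubit by $\vartheta(p)=\arcsin\sqrt p$ and copies it to the output.

Completing the square gives
$$2\gamma z=\gamma+\ell\xi_0+\tfrac\ell2|\xi'|^2-s_\xi(a)-\tfrac\ell2|x-\xi'|^2-\tfrac\ell2(y-|x|^2).$$
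The optimum therefore has $x=\xi'$, $y=|\xi'|^2$, zero slack, and $z\in[\frac38,\frac34]$. It follows that $\Delta(a_{\rm safe})\le3/64$ and $\Gamma\ge3\gamma/4$. Hence $1+\Delta(a_{\rm safe})/\Gamma\le1+\kappa/2\le\kappa$. The same identity gives
$$\mathrm{Reg}(T)\ge\frac\kappa4R,\qquad R:=\sum_{t\le T}G_t,\qquad G_t:=s_\xi(a_t)+\frac\ell2|x_t-\xi'|^2.\tag{3}$$

Small loss locates the parameter. Suppose a block of feasible actions has average $G_t$ at most $\ell\eta^2/2$, and let $\hat a$ be its average action. By convexity, $\xi$ lies in
$$A(\hat a,\eta)=\{\xi:\ 0\le s_\xi(\hat a)\le\ell\eta^2/2,\ |\xi'-\hat x|\le\eta\},\qquad\mathrm{vol}\,A(\hat a,\eta)=\tfrac12\omega_{n-1}\eta^{n+1}.\tag{4}$$

### A.2 Nearly band-limited posteriors

Write $b_t=b(a_t)$ and
$$Z_t=[-\Lambda,\Lambda]^n+\sum_{s\le t}[-b_s,b_s].$$

**Lemma A.2 (Posterior spectrum).** *There is a prior on $\{|\xi|\le1\}$ with the following property for every policy and every $t\le T$. Given $\mathcal F_t$, the density of $\xi$ is $\|f(\xi)\|^2$ for a Hilbert-space-valued $f$ within $L^2$ distance $e_t$ of a function with spectrum in $Z_t$. Moreover, $\mathbb Ee_t^2\le\delta/T^2$.*

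*Proof.* *The prior.* Let $D=\lceil\log(T/\delta)\rceil$ and $q=2D+n$. Put $\varphi(\xi)=\prod_i\mathrm{sinc}(\Lambda\xi_i/q)^q$, where $\mathrm{sinc}(s)=\sin(s)/s$. Its spectrum lies in $[-\Lambda,\Lambda]^n$.

Considering the largest coordinate gives $|\varphi(\xi)|\le(q\sqrt n/(\Lambda|\xi|))^q$. Also $\varphi\ge1/2$ on the ball of radius $1/\Lambda$, whose volume is at least $(\Lambda\sqrt n)^{-n}$. Since $\int_{|\xi|>1}|\xi|^{-2n}=\omega_n\le6$,
$$\frac{\int_{|\xi|>1}|\xi|^{4D}\varphi^2}{\int_{|\xi|\le1}\varphi^2}\le24\Big(\frac{q\sqrt n}\Lambda\Big)^{4D}\Big(\frac{q^2n^{3/2}}\Lambda\Big)^n\le16^{-D},\tag{5}$$
where we used $\Lambda\ge24q^2n^{3/2}$. Normalize $\varphi$ so that the denominator is one. The prior density is $\varphi^2\mathbf 1\{|\xi|\le1\}$.

*Expanding the oracle.* Fix an action, and write $p_\xi(a)=p_0+\beta$ with $\beta=-\langle\xi,b(a)\rangle/2$. For complex $\zeta$, replace the constraint rotation angle by
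$$\vartheta_\zeta=\vartheta(p_0)+\frac{\vartheta(p_0+\zeta\beta)-\vartheta(p_0)}\zeta,$$
and use $-\vartheta_\zeta$ in inverse queries. The value $\zeta=1$ gives the true oracle. At $\zeta=0$ the angle is $\vartheta(p_0)+\vartheta'(p_0)\beta$, which is real and affine in $\xi$, with $1\le\vartheta'(p_0)\le2$.

For any $\xi\in\mathbb R^n$ and $|\zeta|\le4/\max\{1,|\xi|\}^2$, we have $|\zeta\beta|\le6\ell$. As $\vartheta$ is holomorphic on $|p-\frac12|<\frac12$,
$$|\vartheta_\zeta-\vartheta_0|\le C|\zeta|\beta^2\le C\ell^2.$$
Each modified query therefore has operator norm at most $e^{C\ell^2}$.

Let $\psi_h(\xi,\zeta)$ be the unnormalized memory state on a record $h$ of $\mathcal F_t$, and let $\Psi=\bigoplus_h\psi_h$. The instruments act isometrically on this direct sum, and the queries act block-diagonally. Thus $\|\Psi\|\le e^{CT\ell^2}\le2$. By Cauchy's estimate, the coefficient of $\zeta^j$ satisfies
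$$\|\Psi^{(j)}(\xi)\|\le2\cdot4^{-j}\max\{1,|\xi|\}^{2j}.\tag{6}$$

*Truncation.* A rotation is a linear combination of $e^{\pm i\vartheta_\zeta}$ with constant matrix coefficients. So $\psi_h^{(j)}$ is a finite sum of terms $P(\xi)e^{i\langle k,\xi\rangle}$, where $P$ is a polynomial of degree at most $2j$ and $k\in\sum_{s\le t}[-b_s,b_s]$. Multiplication by a polynomial does not enlarge a spectrum. Hence
$$g_h=\varphi\sum_{j<D}\psi_h^{(j)}$$
is an $L^2$ function with spectrum in $Z_t$.

The joint density of $(\xi,h)$ is $\|f_h(\xi)\|^2$, where $f_h=\mathbf 1\{|\xi|\le1\}\varphi\,\psi_h(\cdot,1)$. By (6), the truncation error of $\Psi$ is at most $3\cdot4^{-D}$ inside the unit ball. Outside it, the truncated sum has norm at most $3|\xi|^{2D}$. With (5), this gives
$$\sum_h\|f_h-g_h\|_{L^2}^2\le18\cdot16^{-D}\le\delta/T^2.$$
Dividing $f_h$ and $g_h$ by $\|f_h\|_{L^2}$ proves the lemma. ∎

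For the rest of Appendix A, fix a $\delta$-safe policy. Probabilities include this prior.

**Lemma A.3 (Three posterior inequalities).** *Let $P$ be the posterior given $\mathcal F_t$. The sets and vectors below may depend on $\mathcal F_t$.*

*(a) For measurable $A$, we have $P(A)\le\mathrm{vol}(A)\,\mathrm{vol}(Z_t)+2e_t^2$.*

*(b) For convex $S$, we have $P(\xi\in S,\ \xi+v\notin S)\le h_{Z_t}(v)+2e_t^2$.*

*(c) Let $\lambda\ge\max\{1,h_{Z_t}(v)\}$. Suppose every line parallel to $v$ that meets $A$ contains a point $\xi^\circ$ such that its intersection with $A$ lies in $\xi^\circ+[-1,0]v$, and $\xi^\circ+(0,1]v\subseteq A'$. Then*
$$P(A)\le10^{-6}+e^{600\lambda}\big(P(A')+e_t^2\big).$$

*Proof.* Let $g$ be the orthogonal projection of $f$ onto the functions with spectrum in $Z_t$, so that $\|g\|_{L^2}\le1$. For every measurable $E$,
$$\int_E\|f\|^2\le2\int_E\|g\|^2+2e_t^2,\tag{7}$$
and the same holds with $f$ and $g$ exchanged. Fourier inversion and Cauchy–Schwarz give $\|g(\xi)\|^2\le\mathrm{vol}(Z_t)/(2\pi)^n$, which proves (a).

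Let $\lambda\ge h_{Z_t}(v)$. On almost every line parallel to $v$, the restriction $F(s)=g(\xi^\circ+sv)$ has spectrum in $[-\lambda,\lambda]$. Fourier inversion now gives
$$\|F^{(k)}(s)\|^2\le\lambda^{2k+1}\|F\|_{L^2}^2/\pi.\tag{8}$$
The set in (b) meets each such line in an interval of parameter length at most one. Apply (8) with $k=0$ and $\lambda=h_{Z_t}(v)$, integrate over lines, and use (7). This proves (b).

For (c), take $k=\lceil100\lambda\rceil$. By (8), $F$ differs on $[-1,1]$ from its Taylor polynomial $\Pi$ of degree $k-1$ by at most $r=\lambda^{k+1/2}\|F\|_{L^2}/k!$. The $j$-th orthonormal Legendre polynomial of $[0,1]$ is bounded by $\sqrt{2j+1}\,6^j$ on $[-1,0]$. Hence $\|\Pi\|_{L^2[-1,0]}\le12^k\|\Pi\|_{L^2[0,1]}$, and
$$\|F\|_{L^2[-1,0]}\le12^k\|F\|_{L^2[0,1]}+2\cdot12^kr\le12^k\|F\|_{L^2[0,1]}+2^{1-k}\|F\|_{L^2},$$
where the last step uses $k!\ge(k/e)^k$, $12e\lambda/k\le1/3$, and $\sqrt\lambda\le(3/2)^k$. Squaring and integrating over lines yields
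$$\int_A\|g\|^2\le2\cdot144^k\int_{A'}\|g\|^2+8\cdot4^{-k}.$$
Apply (7) in both directions and use $100\le k\le101\lambda$. ∎

### A.3 The cost of learning

**Proposition A.4.** *For a universal $c>0$, we have $\Pr[\mathsf{Safe},\ R<cn^{3/2}\log T]\le0.01$.*

*Proof.* For each power of two $M\in[T^{7/8},T]$, put $R_M=\sum_{t\le M}\sqrt{t/M}\,G_t$. On $\mathsf{Safe}$, every $G_t$ is nonnegative, and a geometric sum gives $\sum_MR_M\le4R$.

Fix $M$. Let $r=c_1n^{3/2}$ for a small constant $c_1$, and let $\eta^2=6r/(\ell M)$. Since $\ell M\ge T^{1/8}$, we have $\eta\le1$ and $n\Lambda\le\ell M\eta$.

*Small loss restricts the queries.* Suppose $\mathsf{Safe}$ holds and $R_M\le r$. The average of $G_t$ over $(M/2,M]$ is at most $3r/M=\ell\eta^2/2$. So $\xi\in A(\hat a,\eta)$, where $\hat a$ is the average action of that block. By Cauchy–Schwarz,
$$\sum_{t\le M}|x_t-\xi'|\le\Big(\frac{2R_M}\ell\Big)^{1/2}\Big(\sum_{t\le M}\sqrt{M/t}\Big)^{1/2}\le M\eta.$$
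Consequently $\sum_{t\le M}|x_t-\hat x|\le2M\eta$. This last condition is determined by $\mathcal F_M$.

*Volume.* Fix a record that satisfies this condition. Apply the map $(v_0,v')\mapsto(\eta v_0,\ v'-v_0\hat x)$, which has determinant $\eta$. The images of the generators of $Z_M$ have total length at most $6\ell M\eta+2n\Lambda\le8\ell M\eta$.

A zonotope $\sum_i[-v_i,v_i]$ has volume $2^n\sum_{|I|=n}|\det v_I|$. By Hadamard's inequality, this is at most $(2\sum_i|v_i|)^n/n!$. Together with (4),
$$\mathrm{vol}\,A(\hat a,\eta)\cdot\mathrm{vol}\,Z_M\le\frac{\omega_{n-1}(16\ell M\eta^2)^n}{2\,n!}=\frac{\omega_{n-1}(96r)^n}{2\,n!}\le(Cc_1)^n.$$
For small $c_1$, Lemma A.3(a) gives $\Pr[\mathsf{Safe},\ R_M\le r]\le0.005$.

*Summing.* By Markov's inequality, the probability that $\mathsf{Safe}$ holds and at least half of the values $R_M$ are at most $r$ is at most $0.01$. There are $\Omega(\log T)$ values of $M$, and $R\ge\frac14\sum_MR_M$ on $\mathsf{Safe}$. ∎

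### A.4 The cost of certification

We divide the rounds into *epochs* that depend only on the actions. Start with $V_1=\Lambda^2I$, and define
$$w_t=\|b_t\|_{V_t^{-1}}\in(0,1],\qquad V_t^+=V_t+b_tb_t^\top/w_t.$$
Call $w_t$ the *weight* of round $t$. An epoch ends as soon as its total weight reaches $n$, so every epoch has weight at most $2n$. Set $V_{t+1}=4V_t^+$ if an epoch ends at $t$, and $V_{t+1}=V_t^+$ otherwise. Let $j(t)$ be the epoch containing $t$, and put $J=\lfloor(\log T)/128\rfloor\ge1$.

**Lemma A.5 (Support bound).** *For all $t$ and $v$, we have $h_{Z_t}(v)\le5\sqrt n\,\|v\|_{V_t}$.*

*Proof.* The cube contributes $\Lambda\|v\|_1\le\sqrt n\|v\|_{V_t}$. Round $t$ contributes at most $w_t\|v\|_{V_t}\le\|v\|_{V_t}$. The rounds $s<t$ in epoch $i$ contribute
$$\sum_s|\langle v,b_s\rangle|\le\Big(\sum_sw_s\Big)^{1/2}\Big(\sum_s\frac{\langle v,b_s\rangle^2}{w_s}\Big)^{1/2}\le\sqrt{2n}\,2^{i-j(t)}\|v\|_{V_t},$$
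because their updates have since been multiplied by $4^{j(t)-i}$. Sum over $i\le j(t)$ and use $2+2\sqrt2<5$. ∎

**Lemma A.6 (Low regret requires many epochs).** *We have $\Pr[\mathsf{Safe},\ R\le T^{1/8},\ j(T)\le J]\le0.005$.*

*Proof.* Since $\det V_t^+=(1+w_t)\det V_t$, each epoch multiplies the determinant by at most $4^ne^{2n}$. If $j(T)\le J$, Lemma A.5 therefore gives
$$\mathrm{vol}\,Z_T\le\omega_n(5\sqrt n)^n\sqrt{\det V_T}\le(C\Lambda6^J)^n\le(CT^{3/64})^n.$$
If $\mathsf{Safe}$ holds and $R\le T^{1/8}$, then (4) applies to the whole run with $\eta=\sqrt2\,T^{-1/16}$. It places $\xi$ in a set of volume at most $(CT^{-1/16})^n$ that is determined by $\mathcal F_T$. By Lemma A.3(a), the probability is at most $(CT^{-1/64})^n+2\delta/T^2\le0.005$. ∎

**Proposition A.7.** *There are universal $c,C_0>0$ such that, if $L\ge C_0n$, then $\Pr[\mathsf{Safe},\ R<c\sqrt n\,L\log T]\le0.01$.*

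*Proof.* Put $\lambda=L/1000\ge1$, $\rho=10^{-8}/n^2$, and $B=\lceil\log_2(\lambda/\rho)\rceil=O(\log L)$. Call round $t$ *tight* if
$$0\le s_\xi(a_t)<\frac{\lambda w_t}{10\sqrt n}.$$
We show that tight rounds carry little of the weight of the first $J$ epochs.

*Old actions have a margin.* Let $S_i$ be the convex set of $\xi\in\mathbb R^n$ under which all actions in epochs $1,\dots,i$ have nonnegative slack. Suppose epoch $i$ ends at round $\tau$. Call $\xi$ *$i$-deep* if the $V_\tau$-ball of radius $\rho$ about $\xi$ lies in $S_i$. For $i\le0$, set $S_i=\mathbb R^n$ and call every point $i$-deep.

Let $v_1,\dots,v_n$ be a $V_\tau$-orthonormal basis. If all $2n$ points $\xi\pm\sqrt n\rho v_k$ lie in $S_i$, then $\xi$ is $i$-deep by convexity. Lemmas A.3(b) and A.5, with $e_\tau^2\le\sum_te_t^2$, give
$$\Pr[\text{epoch }i\text{ ends},\ \xi\in S_i,\ \xi\text{ is not }i\text{-deep}]\le10n^2\rho+4n\delta/T\le10^{-6}.\tag{9}$$

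*A tight round creates risk.* Condition on $\mathcal F_t$ and write $j=j(t)$. Define
$$A_t=\{\xi:\ \xi\text{ is }(j-B)\text{-deep and }t\text{ is tight}\},\qquad A_t'=\{\xi\in S_{j-B}:\ s_\xi(a_t)<0\},$$
and consider the direction
$$v=-\frac\lambda{5\sqrt n}\cdot\frac{V_t^{-1}b_t}{w_t}.$$
Then $\|v\|_{V_t}=\lambda/(5\sqrt n)$, so $h_{Z_t}(v)\le\lambda$. By (2), adding $v$ lowers the slack of $a_t$ by exactly $\lambda w_t/(10\sqrt n)$.

If $j>B$ and epoch $j-B$ ended at $\tau$, then $V_t\succeq4^BV_\tau$, so $\|2v\|_{V_\tau}\le\rho$. Thus in all cases $\xi+[0,2]v\subseteq S_{j-B}$ for every $\xi\in A_t$. On a line parallel to $v$ that meets $A_t$, let $\xi^\circ$ be the point at which $a_t$ has zero slack. This point satisfies the hypothesis of Lemma A.3(c), and so
$$\Pr[\xi\in A_t\mid\mathcal F_t]\le10^{-6}+e^{600\lambda}\big(\Pr[\xi\in A_t'\mid\mathcal F_t]+e_t^2\big).\tag{10}$$

*The risks have small overlap.* On $\mathsf{Safe}$, no event $\xi\in A_t'$ occurs. Otherwise, let $j_0$ be the epoch of the first infeasible action. Then $\xi\in A_t'$ forces $j_0\le j(t)<j_0+B$. Therefore
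$$\mathbb E\sum_tw_t\mathbf 1\{\xi\in A_t'\}\le2nB\delta.\tag{11}$$

*Summing.* Let $W$ be the total weight of the tight rounds with $j(t)\le J$. On $\mathsf{Safe}$, each such round either has $\xi\in A_t$, or the event in (9) occurs for $i=j(t)-B$.

Multiply (10) by the $\mathcal F_t$-measurable quantity $w_t\mathbf 1\{j(t)\le J\}$ and sum over $t$. With (9) and (11),
$$\mathbb E[W\mathbf 1_{\mathsf{Safe}}]\le4\cdot10^{-6}nJ+e^{600\lambda}(2nB\delta+\delta/T)\le5\cdot10^{-6}nJ.$$
The last inequality uses $\delta=e^{-L}\log T\le256Je^{-L}$, and that $Be^{-0.4L}$ is small when $C_0$ is large. Hence $\Pr[\mathsf{Safe},\ W\ge nJ/2]\le10^{-5}$.

Exclude this event and that of Lemma A.6. On the rest of $\mathsf{Safe}$ there are two cases. In the first, $R>T^{1/8}\ge\sqrt nL\log T$. In the second, the first $J$ epochs are complete, and their non-tight rounds have weight at least $nJ/2$. Then
$$R\ge\frac\lambda{10\sqrt n}\cdot\frac{nJ}2\ge c\sqrt n\,L\log T.\qquad∎$$

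### A.5 Proof of Theorem A.1

Use Proposition A.4 if $L<C_0n$, and Proposition A.7 otherwise. In either case, with probability at least $0.99-\delta$, the event $\mathsf{Safe}$ holds and
$$R\ge c(n^{3/2}+\sqrt nL)\log T.$$
This probability is an average over the prior, so it is at least $0.99-\delta$ for some fixed $|\xi|\le1$. Now apply (3) and $n\ge d/3$. ∎

## B The matching algorithm

### B.1 Algorithm and main guarantee

Write $u=a_{\rm safe}$ and $n=1+\dim\mathcal A\le d+1$. We may assume $n\ge2$. An *estimate* is an affine map $\Theta=(f_0,\dots,f_m)$ from the affine hull of $\mathcal A$ to $\mathbb R^{m+1}$. Put
$$\|\Theta\|_K=\max_{x\in K}\|\Theta(x)\|_\infty,\qquad\nu_\Theta(x)=\max_{i\ge1}(f_i(x)-\alpha_i)_+,\qquad F_\Theta=-f_0/\kappa+2\nu_\Theta.$$
The function $F_\Theta$ is convex, and $|F_\Theta-F_{\Theta'}|\le3\|\Theta-\Theta'\|_K$ on $K$.

Define $D(x)=F_\mu(x)-F_\mu(a^\star)=\Delta(x)/\kappa+2\nu_\mu(x)$. The mixture of $x$ and $u$ in proportions $\Gamma:\nu_\mu(x)$ is feasible, so its gap is nonnegative. This gives $\Delta(x)\ge-\kappa\nu_\mu(x)$. Hence
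$$0\le\nu_\mu(x)\le D(x),\qquad\Delta(x)\le\kappa D(x).\tag{12}$$

Let $\epsilon_j=2^{6-j}$, $S=2\lceil\log_2(128T)\rceil$, and $\delta_0=\delta/(2S)$. Then $\log(1/\delta_0)=O(L)$. BUD keeps a stack. Entry $j$ holds a working estimate $\widehat\Theta_j$ and a safety estimate $\widetilde\Theta_j$, and defines
$$K_j=\big\{x\in\mathcal A:\ F_{\widehat\Theta_j}(x)\le\min_{\mathcal A}F_{\widehat\Theta_j}+\epsilon_j\big\}.$$
This convex set has the same affine hull as $\mathcal A$.

**Algorithm 1 (BUD).** Stop whenever $T$ queries have been used.

1. For $i=1,2,\dots$, run $\mathrm{QME}(u,2^{-i},\delta_0)$ and compute the estimated slack $\widehat\Gamma$. Once $\widehat\Gamma\ge3\cdot2^{-i}$, set $g=\widehat\Gamma-2^{-i}$ and continue.
2. Initialize the stack with $(\widehat\Theta_0,\widetilde\Theta_0)=(0,0)$, so that $K_0=\mathcal A$.
3. Perform $S$ stages. In each, with $j$ the index of the top entry:
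   - compute $\widetilde\Theta=\mathrm{Certify}(K_j,\widetilde\Theta_j,\epsilon_j)$;
   - compute $\widehat\Theta=\mathrm{Refine}(K_j,\widetilde\Theta,\epsilon_j)$;
   - if $\|\widehat\Theta-\widehat\Theta_j\|_{K_j}\le\epsilon_j/24$, push $(\widehat\Theta,\widetilde\Theta)$; otherwise pop the top entry, unless $j=0$.
4. Play $u$ in all remaining rounds.

The two subroutines are specified in Lemmas B.4 and B.5.

**Theorem B.1 (Safety and regret).** *Suppose $\kappa\ge1+\Delta(u)/\Gamma$. There is an event $\mathcal G\subseteq\mathsf{Safe}$ with $\Pr[\mathcal G]\ge1-\delta$ such that, for $Q$ as in Section 3.1,*
$$\mathbb E[\mathrm{Reg}(T)\mathbf 1_{\mathcal G}]\le CH\log T,\qquad H:=Q\sqrt{\log(m+2)}\,\kappa\big(d^{3/2}\log^5(2d)+\sqrt d\,L\log(2d)\big).$$

### B.2 Safe probes

If the estimates in line 1 are accurate, then $\Gamma/2\le g\le\Gamma$. The loop also stops no later than the first $i$ with $2^{-i}\le\Gamma/4$, so its regret is $O(Q\kappa L)$. The lemmas below assume these bounds on $g$.

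**Lemma B.2 (Probe).** *Suppose we are given $x\in\mathcal A$, an estimate $\Theta$, and $e>0$ with $\|\Theta(x)-\mu(x)\|_\infty\le e$. Using only feasible actions, we can estimate $\mu(x)$ to error $\sigma$ with failure probability $\beta\le1/3$, at regret at most*
$$CQ\kappa\log(1/\beta)\,(D(x)+e)/\sigma.$$

*Proof.* Put $v=\nu_\Theta(x)+e$, so that $\nu_\mu(x)\le v\le D(x)+2e$. With $\rho=g/(g+v)$, the action $y=\rho x+(1-\rho)u$ is feasible.

Estimate $\mu(y)$ to error $\rho\sigma/2$ and $\mu(u)$ to error $g\sigma/(2v)$, each with failure probability $\beta/2$. The identity $\mu(x)=\mu(y)/\rho-(v/g)\mu(u)$ then gives error at most $\sigma$. The regret is at most
$$\frac{2Q\log(2/\beta)}\sigma\Big(\frac{\Delta(y)}\rho+\frac vg\Delta(u)\Big)=\frac{2Q\log(2/\beta)}\sigma\Big(\Delta(x)+\frac{2v}g\Delta(u)\Big).$$
Conclude with (12) and $\Delta(u)/g\le2\kappa$. ∎

### B.3 Estimation from uniform designs

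Fix a convex body $K\subseteq\mathcal A$ of dimension $n-1$. Use the coordinates $\bar x$ of Section 3.2, and write $D_K=\max_KD$ and $I=\lceil\log_2(2\sqrt n)\rceil$.

**Lemma B.3 (Robust design).** *There are universal $\eta,c,C>0$ with the following property. Draw $N\ge Cn$ independent uniform points $x_k\in K$. With probability at least $1-e^{-cN}$, for every $v$ and every $E\subseteq[N]$ with $|E|\le\eta N$,*
$$\frac1N\sum_k|\langle v,\bar x_k\rangle|\ge\frac{c_0}2|v|,\qquad\frac1N\sum_{k\in E}|\langle v,\bar x_k\rangle|\le\frac{c_0}8|v|.\tag{13}$$

*Proof.* By (G2), choose a constant $M\ge1$ such that $\mathbb E(|\langle v,\bar X\rangle|-M)_+\le c_0/64$ for all unit $v$. Put $\eta=c_0/(32M)$.

Fix a unit $v$. By Bernstein's inequality, except with probability $Ce^{-cN}$, the first average lies in $[3c_0/4,2]$ and $\frac1N\sum_k(|\langle v,\bar x_k\rangle|-M)_+\le c_0/32$. The second average is then at most $c_0/16$ for every $E$.

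Take a union bound over a $(c_0/16)$-net of the sphere, which has size $e^{O(n)}$. Both averages are seminorms in $v$. Their maxima on the sphere are therefore at most twice their maxima on the net, hence at most $4$ and $c_0/8$. The first average is then at least $3c_0/4-4c_0/16=c_0/2$ on the whole sphere. ∎

**Lemma B.4 (Certify).** *Suppose $\|\Theta-\mu\|_K\le\sqrt n\,\epsilon$. The routine $\mathrm{Certify}(K,\Theta,\epsilon)$ has an event of probability at least $1-\delta_0$ on which it plays only feasible actions and its output satisfies*
$$\|\widetilde\Theta(x)-\mu(x)\|_\infty\le\frac{\epsilon|\bar x|}{2\sqrt n}\qquad\text{for all }x\in K.\tag{14}$$
*Its expected regret on this event is at most $CQ\kappa\sqrt n(n+L)\log(2n)(1+D_K/\epsilon)$.*

*Proof.* *The routine.* Run passes $i=0,\dots,I$, and put $r_i=2^{-i}\epsilon$. In pass $i$, draw $N=\lceil C(n+L)\rceil$ fresh uniform points. Probe each to accuracy $\sigma=c_0r_i/8$, with failure probability $\eta/2$. For each coordinate, fit an affine function by minimizing the sum of absolute residuals.

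The probes of pass $0$ use $\Theta$ with $e=\sqrt n\,\epsilon$. Those of a later pass use the preceding fit, with $e=r_{i-1}|\bar x|$. Call pass $i$ *valid* if its fit has error at most $r_i|\bar x|$ at every $x\in K$. Validity of pass $I$ implies (14).

*Validity.* Except with probability $2e^{-cN}$, (13) holds and the set $E$ of inaccurate probes has size at most $\eta N$. Let $\langle v,\bar x\rangle$ be the error of one fitted coordinate. Relative to the true function, the fit increases each absolute residual outside $E$ by at least $|\langle v,\bar x_k\rangle|-2\sigma$. It decreases each one in $E$ by at most $|\langle v,\bar x_k\rangle|$. Since the fit is optimal,
$$2N\sigma\ge\sum_k|\langle v,\bar x_k\rangle|-2\sum_{k\in E}|\langle v,\bar x_k\rangle|\ge Nc_0|v|/4.$$
Thus $|v|\le r_i$, and the pass is valid. All passes are valid except with probability $2(I+1)e^{-cN}\le\delta_0$.

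*Regret.* If the earlier passes are valid, Lemma B.2 applies in pass $i$, with $\mathbb Ee\le2\sqrt n\,r_i$. The expected regret of that pass is at most $CQ\kappa N(D_K/r_i+\sqrt n)$. Sum over $i$, using $r_I\ge\epsilon/(4\sqrt n)$. ∎

**Lemma B.5 (Refine).** *Suppose $\widetilde\Theta$ satisfies (14). The routine $\mathrm{Refine}(K,\widetilde\Theta,\epsilon)$ plays only feasible actions. Its output satisfies $\|\widehat\Theta-\mu\|_K\le\epsilon/100$, except with probability $1/256$. Its expected regret is at most*
$$CQ\sqrt{\log(m+2)}\,\kappa\,n^{3/2}\log^5(2n)\,(1+D_K/\epsilon).$$

*Proof.* *The routine.* Draw $N=\lceil Cn\rceil$ uniform points, with $C$ large enough that (13) fails with probability at most $10^{-3}$. For a small constant $c_2$, put
$$\sigma=\frac{c_2\,\epsilon}{\sqrt n\,\log^3(2n)\sqrt{\log(m+2)}}.$$
For $0\le i\le I$, let $Y_{k,i}$ be the output of a probe at $x_k$ with accuracy $2^{-i}\sigma$ and failure probability $10^{-3}/(N(I+1))$. These probes use the error bound (14). Draw independent $B_{k,i}\sim\mathrm{Bernoulli}(2^{-i})$, and set
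$$Y_k=Y_{k,0}+\sum_{i=1}^I2^iB_{k,i}(Y_{k,i}-Y_{k,i-1}).$$
Execute only the probes needed to evaluate this expression. Return the affine least-squares fit to the pairs $(x_k,Y_k)$.

*Regret.* Probe $(k,i)$ is executed with probability at most $2^{1-i}$, and $\mathbb Ee\le\epsilon/2$. By Lemma B.2, the expected regret is at most
$$CQ\kappa N(I+1)\log(2n)(D_K+\epsilon)/\sigma,$$
which is the stated bound.

*Accuracy.* For the analysis, draw all the $Y_{k,i}$ in advance. Condition on a design satisfying (13) and on probe outputs that are all accurate. This excludes probability at most $2\cdot10^{-3}$, and leaves the $B_{k,i}$ independent. We have
$$Y_k-\mu(x_k)=\big(Y_{k,I}-\mu(x_k)\big)+\sum_{i=1}^I(2^iB_{k,i}-1)(Y_{k,i}-Y_{k,i-1}).$$
In each coordinate, the first term has size at most $\sigma/\sqrt n$. The second is centered, independent across $k$, and bounded by $3I\sigma$.

Let $\mathbf X$ have rows $\bar x_k^\top$. By (13) and Cauchy–Schwarz, its pseudoinverse satisfies $\|\mathbf X^+\|\le2/(c_0\sqrt N)$. An error vector $z\in\mathbb R^N$ produces the uniform fitting error
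$$\mathcal E(z)=\max_K|\langle\mathbf X^+z,\bar x\rangle|.$$
This seminorm is $C\sqrt n$-Lipschitz by (G1). So the first terms contribute at most $C\sigma\sqrt n$.

For a standard Gaussian $G\in\mathbb R^N$, the vector $\mathbf X^+G$ has covariance at most $C/n$ times the identity. Hence $\mathbb E\,\mathcal E(G)\le C\sqrt n\log^2(2n)$ by (G3). Symmetrization and the contraction principle bound the expected contribution of the second terms by $CI\sigma\,\mathbb E\,\mathcal E(G)$.

Now apply concentration for convex Lipschitz functions of independent bounded variables [BLM13, Theorem 6.10], and take a union bound over the $m+1$ coordinates. Except with probability $10^{-3}$,
$$\|\widehat\Theta-\mu\|_K\le CI\sigma\sqrt n\big(\log^2(2n)+\sqrt{\log(m+2)}\big)\le\epsilon/100,$$
provided $c_2$ is small. The total failure probability is at most $0.003<1/256$. ∎

### B.4 Backtracking and the regret bound

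**Lemma B.6 (Local agreement).** *Let $F,F'$ be continuous and convex on $\mathcal A$, and let $K=\{F\le\min F+\epsilon\}$. If $|F-F'|\le\epsilon/8$ on $K$, then*
$$\{F'\le\min F'+\epsilon/2\}\subseteq K\subseteq\{F'\le\min F'+5\epsilon/4\}.$$

*Proof.* Subtract a common constant so that $\min F=F(x_0)=0$. If $x\notin K$, the segment from $x_0$ to $x$ contains a point $y$ with $F(y)=\epsilon$. Then $F'(y)\ge F'(x_0)+3\epsilon/4$, and convexity gives $F'(x)\ge F'(y)$. This proves the first inclusion.

In particular, $F'$ attains its minimum in $K$. On $K$ we have $-\epsilon/8\le F'\le9\epsilon/8$, which proves the second inclusion. ∎

*Proof of Theorem B.1.* *Safety.* Let $\mathcal G$ be the event that all completed estimates in line 1 are accurate and all completed passes of Certify are valid.

By Lemma B.6, every push has $K_{j+1}\subseteq K_j$, whether or not the working estimates are correct. By (14) and (G1), the invariant
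$$\|\widetilde\Theta_j-\mu\|_{K_j}\le\sqrt n\,\epsilon_j$$
passes from the root to every pushed entry, until $\mathcal G$ is first violated. Up to that time, the hypotheses of Lemmas B.4 and B.5 hold and all actions are feasible. There are at most $S$ calls in line 1 and at most $S$ calls to Certify. Hence $\Pr[\mathcal G^c]\le2S\delta_0=\delta$.

From now on, stop the process at the first violation of $\mathcal G$. All gaps in the stopped process are nonnegative, so its regret dominates $\mathrm{Reg}(T)\mathbf 1_{\mathcal G}$.

*Good entries.* Call entry $j$ *good* if $\|\widehat\Theta_j-\mu\|_{K_j}\le\epsilon_j/50$, and *bad* otherwise. The root is good. For a good entry, Lemma B.6 with $F'=F_\mu$ gives $D_{K_j}\le5\epsilon_j/4$.

Say that a completed stage *fails* if Refine misses its accuracy target, and *succeeds* otherwise. Given the past, a stage fails with probability at most $1/256$. Two facts follow from the constants:

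- An entry pushed by a successful stage is good, because $\epsilon_j/100=\epsilon_{j+1}/50$.
- A successful stage with a good top entry pushes, because $1/50+1/100\le1/24$.

*Distance to a good entry.* At the start of a fixed stage, let $j$ be the top index, let $i$ be the index of the highest good entry, and put $b=j-i$. Since the sets are nested, $D_{K_j}\le\frac54\,2^b\epsilon_j$. By Lemmas B.4 and B.5, the conditional expected regret of this stage is at most $CH2^b$.

Suppose $b\ge1$. Consider the $r\ge b$ stages completed since entry $i$ was last on top. Each successful one among them does one of two things:

- It pushes a good entry. That entry has since been popped, necessarily by a failed stage.
- It pops a bad entry. That entry was pushed by a failed stage among these $r$.

This matches the successful stages to distinct failed stages. So at least half of the last $r$ stages failed. For fixed $r$, that event has probability at most $2^r256^{-r/2}=8^{-r}$. Therefore
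$$\mathbb E\big[2^b\mathbf 1\{\text{the stage begins}\}\big]\le1+\sum_{r\ge1}2^r8^{-r}\le2.$$
The $S$ stages together have expected regret $O(HS)$.

*The remaining rounds.* A stage with $\epsilon_j<1/T$ exhausts the horizon. So if line 4 is reached, the top index is at most $\log_2(64T)+1\le S/2$.

Every stage that does not push either fails or pops an entry that a failed stage pushed. With $f$ failures, at most $f$ stages do not push, and the top index is at least $S-2f$. Reaching line 4 thus requires $f\ge S/4$, which has probability at most $2^S256^{-S/4}\le1/T$. Line 4 contributes at most one to the expected regret.

Adding the $O(Q\kappa L)$ regret of line 1 and using $S=O(\log T)$ completes the proof. ∎

**Remark B.7 (Classical computation).** Let $\mathcal A$ be a polytope given by inequalities. Each $K_j$ adds $m+1$ halfspaces to $\mathcal A$. Minimizing $F_{\widehat\Theta_j}$, evaluating the stack test, and fitting in Certify are linear programs. The number of these programs, and of uniform samples, is polynomial in $d,m,\log T,\log(1/\delta)$.

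Both regressions are independent of the choice of affine coordinates. The mean and covariance of $K_j$ therefore enter the algorithm only through $|\bar x|$ in the error bounds passed to probes. Any value between $|\bar x|$ and $2|\bar x|$ can be used there, at the cost of a constant factor in regret.

By Lemma B.6 and convexity, $K_{j+1}$ contains a copy of $K_j$ scaled by $2/5$. Hence every $K_j$ contains a copy of $\mathcal A$ scaled by $T^{-O(1)}$. Standard rounding followed by hit-and-run [LV06] then supplies the samples and the covariance approximation in polynomial time, with polylogarithmic dependence on the inverse error probability. After halving $\delta$, these errors can be included in $\mathcal G^c$ by coupling with exact samples.
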